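# The price of proper learning under instance-targeted poisoning in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning homogeneous halfspaces over the uniform distribution on the sphere in $\mathbb R^d$, when an adversary who knows the test instance may replace $b$ of the $m$ training examples. Gao, Karbasi and Mahmoody showed that, for very large samples, empirical risk minimization (ERM) tolerates a budget of order $m/\sqrt d$ and no proper PAC learner tolerates more. We ask whether it costs anything to output a halfspace when the sample is not so large, and we determine the cost. Up to absolute constants and truncation at $1$, the optimal risk is
$$\frac{d+b\sqrt d}{m}\ \text{ for improper learners},\qquad \frac{d\sqrt b+b\sqrt d}{m}\ \text{ for proper learners}.$$
To withstand $\sqrt d$ poisoned examples, an improper learner needs $\Theta(d)$ examples, a proper learner needs $\Theta(d^{5/4})$, and ERM needs $\Theta(d^{3/2})$. The gap between proper and improper learning disappears, up to a logarithm, if the adversary can only flip labels or remove examples. Private randomness does not remove it. One explicit attack, which sees neither the training set nor the learner, defeats every proper learner with a budget that is optimal up to a factor $O(\log d)$.

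## 1 Introduction

In an instance-targeted poisoning attack, the adversary first sees a test instance and then edits the training set to cause a mistake on it. Gao, Karbasi and Mahmoody [GKM21] introduced PAC learning under such attacks. Their general defense takes a vote and is therefore improper. For halfspaces over the sphere they found that ERM already suffices. It tolerates $cm/\sqrt d$ replacements, and $Cm/\sqrt d$ label flips defeat every proper PAC learner.

Their positive result needs $m\gtrsim d^2$ examples, while $O(d)$ examples suffice without an attack. We show that between these scales the three kinds of learners behave differently.

**Problem setup.** The learner receives $m$ examples labeled by an unknown homogeneous halfspace. The adversary may replace, add, remove or relabel $b$ examples, and the learner knows $b$. The risk is the probability of drawing a test instance on which some allowed edit causes a mistake. By default the adversary knows the learner's random seed. A *weak* adversary does not.

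**Main questions.** On this distribution, does a learner become easier to poison merely because its output must be a halfspace? If so, by how much, and which kind of edit is responsible?

**Our contribution.** We prove the following rates for all $d\ge2$ and $m,b\ge1$. Each is truncated at $1$.

| Learner | Attack | Optimal expected risk |
|---|---|---|
| improper | any of the four | $\Theta\big((d+b\sqrt d)/m\big)$ |
| proper | replace | $\Theta\big((d\sqrt b+b\sqrt d)/m\big)$ |
| proper | flip or remove | $O\big((d+b\sqrt{d\log(m+1)})/m\big)$ |
| ERM | replace or add | $\Theta\big((d^{3/2}+b\sqrt d)/m\big)$ |

*Optimal learners.* Our learners are deterministic, and they average centers of nested version spaces. The improper learner takes the midpoint in the direction of the test instance. It absorbs $\sqrt d$ poisoned examples at only a constant-factor cost over the clean rate $d/m$ (Theorem 3.2). The proper learner takes the circumcenter (Theorem 3.3).

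*Limits of proper learning.* The main result is the matching lower bound for proper learners (Theorem 3.7). An integration by parts shows that every accurate weight vector is pulled toward examples just on the wrong side of the true boundary. The weighted sum of $b$ such examples points in a uniformly random direction. So does the test instance, and the adversary can make these two directions agree without changing the law of the poisoned sample.

*Weak adversaries.* A second-moment version of this argument gives a single oblivious attack that only adds examples. It causes constant risk with $O((m/d)^2\log d)$ additions, even against private randomness (Theorem 3.8). By Theorem 3.3, order $(m/d)^2$ additions are necessary when $m\le d^{3/2}$.

Our upper bounds are information-theoretic. We do not claim that the learners run in polynomial time.

### 1.1 Related work

The bound of [GKM21] for this problem is $O(b\sqrt d/m+d/\sqrt m)$. Hanneke et al. [HKMMM22] proved that the distribution-free rate is $\Theta(db/m)$ and gave a proper learner for halfspaces with risk $O(d^3b/m)$. Chornomaz et al. [CKMW25] treated the agnostic case. The lower bounds in these two papers do not distinguish proper from improper learners.

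Balcan et al. [BBHS22] certify that predictions are *correct*, and give efficient algorithms under log-concave marginals. Such certificates are confined to the agreement region of the version space. The obstruction in Proposition 3.4 therefore applies to them, and our learners must predict well outside that region. The clean rate $\Theta(d/m)$ is due to Long [L95, L03]; see also [BL13]. Lemma 3.1 and Fact A.4 are variants of those bounds, proved here for completeness.

Our first-moment identity is a form of the fingerprinting and score-attack method from differential privacy [BUV14, CWZ23]. The closest phenomenon we know of is in Iverson et al. [IKMS26]. They show that changing an $\eta$ fraction of $n$ samples moves any optimally accurate Gaussian mean estimator by $\Omega(\eta+\sqrt{\eta d/n})$ in norm. Our setting requires movement in a prescribed direction, for all learners, in a model with a discontinuous likelihood. Aligning a combination of poisoned examples with the target is also the idea behind the empirical attacks of [ZHL+19, GFH+21]. The circumcenter inequality used in Section 3.2 is classical.

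## 2 Definitions

**Basic notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. We write $g\sim N(0,1)$ and $G\sim N(0,I_d)$, and $\gamma$ is the density of $G$. We make the usual measurability assumptions.

For a unit vector $w$, let $D_w$ be the law of $(x,y)$ with $x\sim N(0,I_d)$ and $y=\operatorname{sign}\langle w,x\rangle$. All results transfer to the uniform distribution on the sphere. Indeed, our learners use only the directions of the instances, and a learner for the sphere can be run on normalized Gaussian instances.

We represent $(x,y)$ by the *signed example* $u=yx$. Under $D_w$,
$$u=tw+z,\qquad t\sim|g|,\qquad z\text{ standard Gaussian in }w^\perp,$$
and $t,z,y$ are independent. Whenever we specify only $u$, we attach an independent uniform label $y$ and set $x=yu$.

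A *proper* learner outputs a unit vector $v$ and predicts $\operatorname{sign}\langle v,x\rangle$. The error of $v$ under $D_w$ is its angle with $w$ divided by $\pi$. This lies between $\|v-w\|/\pi$ and $\|v-w\|/2$.

**Adversary classes.** Following [GKM21], the sets $\mathrm{Rep}_b(S)$, $\mathrm{Add}_b(S)$, $\mathrm{Rem}_b(S)$ and $\mathrm{Flip}_b(S)$ consist of the data sets obtained from $S$ by replacing, adding, removing or relabeling at most $b$ examples, and then reordering. We write $\mathcal A_b$ for any one of these classes.

**Definition 2.1 (Targeted risk [GKM21]).** For a learner $L$ with seed $r$, let
$$\mathrm{Risk}(S,r,w)=\Pr_{(x,y)\sim D_w}\big[\exists\,T\in\mathcal A_b(S):L_r(T)(x)\ne y\big],$$
$$\mathrm{Risk}^{\rm wk}(S,w)=\mathbb E_{(x,y)\sim D_w}\sup_{T\in\mathcal A_b(S)}\Pr_r\big[L_r(T)(x)\ne y\big].$$
Let $\varepsilon(L,\mathcal A_b)$ and $\varepsilon^{\rm wk}(L,\mathcal A_b)$ be the suprema over $w$ of their expectations over $S\sim D_w^m$ and $r$. Note that $\varepsilon^{\rm wk}\le\varepsilon$. ◇

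**Definition 2.2 (Version spaces).** Let $V_j(T)$ be the compact set of unit vectors $v$ such that $\langle v,u\rangle<0$ for at most $j$ signed examples $u$ of $T$. For $S\sim D_w^m$, let $\rho_j(S)=\max_{v\in V_j(S)}\|v-w\|$. ◇

## 3 Our results

We first determine the improper rate, then the proper rate, and finally turn to weak adversaries. Standard tools and four short auxiliary facts are in Appendix A.

### 3.1 Improper learning

Both of our learners rely on only one property of the clean sample.

**Lemma 3.1 (Version spaces are small).** We have $\mathbb E\rho_j(S)\le C(d+j)/m$. Moreover, $\rho_j(S)\le C(d+j)/m$ with probability at least $1-2e^{-d}$.

*Proof.* Let $k\ge d+j$ and $\tau=Ak/m$, where $A$ is a large constant. We show that $\Pr[\rho_j>2\tau]\le2e^{-k}$, which gives both claims. We may assume $\tau<1$.

By a Chernoff bound, except with probability $e^{-k}$, at least $Ak/5$ examples have $t_i\le\tau$. Their components $z_i$ are independent Gaussians, and $\Pr[g\le-1]>0.15$. By uniform convergence, except with probability $e^{-k}$, every unit $\theta\perp w$ satisfies $\langle\theta,z_i\rangle\le-1$ for at least a tenth of these examples.

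Let $v=w\cos\phi+\theta\sin\phi$ with $\phi\in[0,\pi]$ and $\|v-w\|>2\tau$. Then $\phi>\pi/2$ or $\sin\phi>\tau$. In both cases the examples just found satisfy $\langle v,u_i\rangle\le t_i\cos\phi-\sin\phi<0$. There are at least $Ak/50>j$ of them, so $v\notin V_j(S)$. ∎

**Theorem 3.2 (The improper rate).** For each of the four attack classes, there is a deterministic learner with $\varepsilon(L,\mathcal A_b)\le C(d+b\sqrt d)/m$. Every learner has $\varepsilon^{\rm wk}(L,\mathcal A_b)\ge c\min\{1,(d+b\sqrt d)/m\}$.

*Proof.* Put $K=d+b$ and $\rho=\rho_{3K}(S)$. Write $\operatorname{avg}_j$ for the average over $j=K,\dots,2K-1$. For these $j$ and all $T\in\mathcal A_b(S)$,
$$w\in V_{j-b}(S)\subseteq V_j(T)\subseteq V_{j+b}(S)\subseteq V_{3K}(S).\tag{1}$$
Also, every nondecreasing sequence $(f_j)$ satisfies
$$\operatorname{avg}_j(f_{j+b}-f_{j-b})\le\frac{2b}K(f_{3K}-f_0),\tag{2}$$
because each increment is counted at most $2b$ times.

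*The learner.* Let $h_j^T(x)=\max_{v\in V_j(T)}\langle v,x\rangle$. The learner predicts the sign of
$$F_T(x)=\operatorname{avg}_j\tfrac12\big(h_j^T(x)-h_j^T(-x)\big).$$
If $V_K(T)$ is empty, it predicts arbitrarily. By (1), this never happens under an allowed attack.

Both $h_j^T(x)$ and $h_j^S(x)$ lie between $h^S_{j-b}(x)$ and $h^S_{j+b}(x)$. Moreover, $h^S_{3K}(x)-h^S_0(x)\le\rho\|x\|$. So (2) gives $|F_T(x)-F_S(x)|\le2b\rho\|x\|/K$. An attack on $x$ can therefore succeed only if
$$|\langle w,x\rangle|\le\Phi(x):=|F_S(x)-\langle w,x\rangle|+2b\rho\|x\|/K.$$

The function $F_S(x)-\langle w,x\rangle$ is odd and $\rho$-Lipschitz. By the Poincaré inequality, its expected absolute value is at most $\rho$. Fact A.2 now bounds the risk by $C\rho(1+b\sqrt d/K)$, and Lemma 3.1 gives the upper bound.

*The term $d/m$.* Let $w$ be uniform. We may assume $m\ge d$, since a learner can ignore examples. Let $a$ be a halfspace closest to the learner's output in disagreement probability. Its error is at most twice the learner's error. Fact A.4 with $k=0$ shows that $\|a-w\|\ge cd/m$ with probability at least $1/2$.

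*The term $b\sqrt d/m$.* Again let $w$ be uniform. Let $\hat x=x/\|x\|$ and $w'=w-2\langle w,\hat x\rangle\hat x$. The pairs $(w,x)$ and $(w',x)$ have the same law, and $w,w'$ label $x$ differently. They disagree on a set of mass at most $|\langle w,\hat x\rangle|$, which is at most $b/(2m)$ with probability at least $c\min\{1,b\sqrt d/m\}$.

On that event, label the same $m$ random instances by $w$ and by $w'$. With probability at least $1/2$, the two samples differ in at most $b$ labels. Some data set is then reachable from both: their union for additions, their intersection for removals, and either sample for flips and replacements. On this data set, the learner's error probabilities for the two labels of $x$ sum to one. The lower bound follows. ∎

### 3.2 Proper learning

The function $F_T$ is not linear. A proper learner needs a center that does not depend on the test instance.

**Theorem 3.3 (A proper learner).** There is a deterministic proper learner such that, for each of the four attack classes,
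$$\varepsilon(L,\mathcal A_b)\le C\,\frac{d\sqrt b+b\sqrt d}m.$$
Against $\mathrm{Flip}_b$ and $\mathrm{Rem}_b$, the same learner has risk at most $C\big(d+b\sqrt{d\log(m+1)}\big)/m$.

*Proof.* For a nonempty compact set $V$, let $\operatorname{ctr}V$ and $\operatorname{rad}V$ be the center and radius of its smallest enclosing ball. The center lies in the convex hull of the points of $V$ on the boundary of that ball. Hence, for every $p$, one of those points $v$ has $\langle v-\operatorname{ctr}V,\operatorname{ctr}V-p\rangle\ge0$. This point satisfies $\|v-p\|^2\ge(\operatorname{rad}V)^2+\|p-\operatorname{ctr}V\|^2$. Taking $p=\operatorname{ctr}V'$ for a compact $V'\supseteq V$ gives
$$\|\operatorname{ctr}V-\operatorname{ctr}V'\|^2\le(\operatorname{rad}V')^2-(\operatorname{rad}V)^2.\tag{3}$$

Keep the notation of the previous proof. The learner outputs the direction of
$$p_T=\operatorname{avg}_j\operatorname{ctr}V_j(T),$$
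or a fixed vector if this direction is undefined. Let $p^*=\operatorname{avg}_j\operatorname{ctr}V_{j+b}(S)$, so that $\|p^*-w\|\le\rho$. By convexity and (1)–(3), every $T\in\mathcal A_b(S)$ satisfies
$$\|p_T-p^*\|^2\le\operatorname{avg}_j\big[(\operatorname{rad}V_{j+b}(S))^2-(\operatorname{rad}V_{j-b}(S))^2\big]\le\frac{2b\rho^2}K=:\delta^2.$$

An attack on $x$ can succeed only if
$$|\langle w,x\rangle|\le\Phi(x):=|\langle p^*-w,x\rangle|+\sup_{T\in\mathcal A_b(S)}|\langle p_T-p^*,x\rangle|.$$
This function is $(\rho+\delta)$-Lipschitz and has mean at most $\rho+\delta\sqrt d$. Fact A.2 and Lemma 3.1 bound the expected risk by $C(K+\sqrt{bdK})/m$, which proves the first claim.

Under flips or removals, $p_T$ takes at most $(m+1)^b$ values. The supremum in $\Phi$ then has mean at most $C\delta\sqrt{b\log(m+1)}$. This gives the second claim for $b\le d$. For $b>d$, the second claim follows from the first. ∎

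**Remark (Confidence and certification).** By Lemma 3.1, the upper bounds in Theorems 3.2 and 3.3 also hold with probability $1-2e^{-d}$ over $S$. Each learner can attach to a prediction the least number of edits that would change it, truncated at $b$. These certificates are valid on every data set, so they are universal in the sense of [GKM21]. The $b$-certified correctness is at least one minus the risk.

For comparison, ERM is vulnerable to a single example until $m$ reaches order $d^{3/2}$.

**Proposition 3.4 (The rate of ERM).** Against $\mathrm{Rep}_b$ or $\mathrm{Add}_b$ with $b\ge1$, every ERM learner has risk $\Theta(\min\{1,(d^{3/2}+b\sqrt d)/m\})$.

*Proof.* The output lies in $V_{2b}(S)$. Fact A.2 with $\Phi(x)=\rho_{2b}(S)\|x\|$ and Lemma 3.1 give the upper bound.

By Theorem 3.2, it remains to prove the lower bound $c\min\{1,d^{3/2}/m\}$ for $m\ge d$. Let $R$ be the set of unit vectors strictly consistent with $S$. If some $v\in R$ misclassifies $(x,y)$, the adversary inserts $(x,-y)$. The data remain realizable, so ERM errs on $x$.

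Let $w$ be uniform. By the cell count in Fact A.1, with probability at least $1/2$ the cell $R$ has measure at least $(cd/m)^{d-1}$. By the cap bound, it then contains $2^{d-1}$ points at pairwise distances at least $cd/(2m)$. Sudakov's inequality and Fact A.3 finish the proof. ∎

### 3.3 Limits of proper learning

We use poisoned examples that make the likelihood differentiable.

**Definition 3.5 (The softened model).** Let $0<s\le1/2$, $\kappa=s^{-2}-1$ and $q(t)=\exp(-\kappa t_-^2/2)$. In the $(n,s)$-*softened model*, $w$ is uniform on the sphere. Given $w$, the data set $T$ consists of $n$ independent signed examples with density
$$\frac2{1+s}\,q(\langle w,u\rangle)\,\gamma(u).$$
Equivalently, each example $u_i=t_iw+z_i$ is clean with probability $1/(1+s)$, and is otherwise *poisoned*, with $t_i\sim-s|g|$. In both cases $z_i$ is an independent standard Gaussian in $w^\perp$. Let $B=\{i:t_i<0\}$, $N=|B|$, and
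$$Z=\kappa\sum_{i\in B}|t_i|\,z_i.$$
For $J\subseteq B$, write $\|t_J\|^2=\sum_{i\in J}t_i^2$. ◇

**Lemma 3.6 (Score identities).** For every function $a=a(T)$ with $\|a\|\le1$,
$$\mathbb E\langle a,Z\rangle=(d-1)\,\mathbb E\langle a,w\rangle,\tag{4}$$
$$\mathbb E\big(\langle a,Z\rangle-(d-1)\langle a,w\rangle\big)^2\le d+\kappa\,\mathbb E\sum_{i\in B}\langle a,z_i\rangle^2.\tag{5}$$

*Proof.* Condition on $T$. The posterior density of $w$ is proportional to $e^{-U}$, where $U(v)=\frac\kappa2\sum_i\langle v,u_i\rangle_-^2$. All derivatives below are taken on the sphere. We have $Z=-\nabla U(w)$.

Let $\varphi(v)=\langle a,v\rangle$ and $\mathcal L=\Delta-\langle\nabla U,\nabla\,\cdot\,\rangle$. Then
$$\mathcal L\varphi(w)=\langle a,Z\rangle-(d-1)\langle a,w\rangle.$$
Integration by parts gives $\mathbb E\,\mathcal L\varphi=0$, which is (4).

The integrated Bochner formula [BGL14] on the sphere reads
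$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\Big[\|\nabla^2\varphi\|_{\rm HS}^2+(d-2)\|\nabla\varphi\|^2+\nabla^2U(\nabla\varphi,\nabla\varphi)\Big].$$
It applies by smooth approximation, since $\nabla U$ is Lipschitz. The first two terms sum to $(d-1)\varphi^2+(d-2)(\|a\|^2-\varphi^2)\le d$. For a tangent vector $\xi$ at almost every $w$,
$$\nabla^2U(\xi,\xi)=\kappa\sum_{i\in B}\langle\xi,u_i\rangle^2-2U(w)\|\xi\|^2.$$
Since $U\ge0$ and $\langle\nabla\varphi,u_i\rangle=\langle a,z_i\rangle$, we obtain (5). ∎

**Theorem 3.7 (The proper rate is optimal).** Every proper learner, randomized or not, satisfies
$$\varepsilon(L,\mathrm{Rep}_b)\ge c\min\Big\{1,\frac{d\sqrt b+b\sqrt d}m\Big\}.$$

Identity (4) alone is not enough, because a learner could produce the required correlation on rare data sets. We apply it after setting the output to zero on the data sets where the learner is unstable.

*Proof.* Write $\varepsilon=\varepsilon(L,\mathrm{Rep}_b)$. Theorem 3.2 settles the cases $b=1$, $b\ge d$ and $m\le d$. We may thus assume that $2\le b\le d\le m$, that $\varepsilon\ge cd/m$, and that $\varepsilon$ is below a small absolute constant.

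Fix a seed for which the risk, averaged over uniform $w$ and over $S$, is at most $\varepsilon$. From now on $L$ is deterministic.

Let $k=\lfloor b/2\rfloor$ and $s=k/(10m)$. Obtain $T$ from $S$ by replacing each example independently, with probability $s/(1+s)$, by a poisoned example. Then $(w,T)$ follows the $(m,s)$-softened model, and $\mathbb EN\le k/10$.

*Truncating the learner.* For a large constant $A$, call a data set $T$ *tame* if

1. $\mathbb E_G\sup_{T'\in\mathrm{Rep}_k(T)}|\langle L(T')-L(T),G\rangle|\le A\varepsilon$, and
2. some point of $V_k(T)$ is within distance $A\varepsilon$ of $L(T)$.

Tameness depends on $T$ alone. Define $a(T)=L(T)$ if $T$ is tame, and $a(T)=0$ otherwise.

By Markov's inequality, with probability at least $0.8$ we have both $N\le k$ and risk at most $10\varepsilon$ on $S$. On this event, apply Fact A.3 to $R=\{L(T'):T'\in\mathrm{Rep}_b(S)\}$. It gives
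$$\mathbb E_G\sup_{v\in R}|\langle v-w,G\rangle|\le C\varepsilon,\qquad\sup_{v\in R}\|v-w\|\le C\varepsilon.$$
On the same event, $\mathrm{Rep}_k(T)\subseteq\mathrm{Rep}_b(S)$ and $w\in V_k(T)$. So $T$ is tame and $\langle a,w\rangle\ge1/2$. It follows that $\mathbb E\langle a,w\rangle\ge0.4-0.2$, and (4) gives
$$\mathbb E\langle a,Z\rangle\ge(d-1)/5.\tag{6}$$

*Bounding the correlation.* Split $B$, in index order, into $\lceil N/k\rceil$ groups of size at most $k$. For each group $J$, let $G_J=\sum_{i\in J}|t_i|z_i/\|t_J\|$. Then $Z=\kappa\sum_J\|t_J\|G_J$.

Fix a group $J$. Condition on $w$, $S$, $B$, all margins $t_i$ and labels, and all $z_i$ with $i\notin J$. The vector $G_J$ is still a standard Gaussian in $w^\perp$.

If no value of $(z_i)_{i\in J}$ makes $T$ tame, then $a(T)=0$. Otherwise, fix a value that gives a tame data set $T_0$. Every possible $T$ lies in $\mathrm{Rep}_k(T_0)$, so
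$$|\langle a(T),G_J\rangle|\le\sup_{T'\in\mathrm{Rep}_k(T_0)}|\langle L(T')-L(T_0),G_J\rangle|+|\langle L(T_0)-w,G_J\rangle|.$$
The first term has conditional mean at most $A\varepsilon$, by property 1 and Jensen's inequality. Since $V_k(T_0)\subseteq V_{k+N}(S)$, property 2 bounds the conditional mean of the second term by $A\varepsilon+\rho_{k+N}(S)$.

The clean sample $S$ is independent of $B$ and of the poisoned margins. Lemma 3.1 therefore gives
$$\mathbb E\big[\langle a,G_J\rangle\mid B,(t_i)_{i\in B}\big]\le C\big(\varepsilon+(d+N)/m\big).$$
By Cauchy–Schwarz,
$$\mathbb E\Big[\sum_J\|t_J\|\ \Big|\ B\Big]\le s\sqrt{N\lceil N/k\rceil}\le s\sqrt k\,(1+N/k).$$
Using $\kappa\le s^{-2}$, $\mathbb EN\le k\le d$ and $\mathbb EN^2\le2k^2$, we get
$$\mathbb E\langle a,Z\rangle\le\frac{C\sqrt k}s\Big(\varepsilon+\frac dm\Big)\le\frac{Cm\varepsilon}{\sqrt k}.$$
Together with (6), this gives $\varepsilon\ge cd\sqrt b/m$. That suffices, because $b\le d$. ∎

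### 3.4 Weak adversaries and an oblivious attack

In the distribution-free setting, [GKM21] obtain proper learners by hiding the learner's randomness. Here, at constant risk, hiding it can increase the tolerable budget by at most a factor $O(\log d)$.

**Theorem 3.8 (One attack against all proper learners).** There is an absolute constant $A$ with the following property. Suppose that $d\ge A$, $m\ge Ad$ and
$$A(m/d)^2\log d\le b\le d/\log d.$$
Then there is a randomized $\mathrm{Add}_b$ attack, using only $w$ and the test example, under which every proper learner errs with probability at least $1/5$ when $w$ is uniform. The same holds for $\mathrm{Rep}_b$.

Consequently, for all $d\ge2$ and $m\ge1$, and for either attack class, every proper learner has $\varepsilon^{\rm wk}\ge c$ whenever $b\ge\min\{A(m/d)^2\log d,\ m/\sqrt d\}$.

To use (5), we must show that no learner can pick out poisoned examples and correlate strongly with them.

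**Lemma 3.9 (Poisoned examples are hidden).** There is an absolute constant $C_0$ with the following property. Suppose that $d\ge C_0$, $C_0d\le n\le d^2$ and $1\le ns\le d/(4\log d)$. Then, in the $(n,s)$-softened model, every unit vector $a=a(T)$ satisfies
$$\mathbb E\sum_{i\in B}\langle a,z_i\rangle^2\le C_0\,ns\log d.$$

*Proof.* Put $\sigma=d/n$ and $k=\lfloor d/\log d\rfloor$. We may assume that $d$ is sufficiently large and $\sigma$ sufficiently small. Call a probability *negligible* if it decays faster than every power of $1/d$, uniformly in $n$ and $s$.

Fix $i$. Let $T^-$ be $T$ without example $i$, and let $\mu$ be the posterior of $w$ given $T^-$.

*Step 1: the posterior is log-concave where it matters.* Let $o=o(T^-)$ be a unit vector with the fewest negative margins on $T^-$. Parametrize the hemisphere around $o$ by $v=(o+\theta)/\sqrt Q$, where $\theta\perp o$ and $Q=1+\|\theta\|^2$. Define
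$$\alpha(\theta)=\Big(\frac\kappa2\sum_{j\ne i}\langle o+\theta,u_j\rangle_-^2\Big)^{1/2},\qquad\Omega_i=\{\theta:\|\theta\|\le1/2,\ \alpha(\theta)^2\le d/10\}.$$
The function $\alpha$ and the set $\Omega_i$ are convex. We identify $\Omega_i$ with its image on the sphere.

Except with negligible probability, $T^-$ has at most $k$ poisoned examples, and $\frac\kappa2\sum_{j\ne i}(t_j)_-^2\le d/20$. These are binomial and chi-square tail bounds. In that case $o$ has at most $k$ negative margins on the at least $n/2$ clean examples. By Lemma 3.1, except with negligible probability,
$$\|o-w\|\le C_1\sigma\le1/10\quad\text{and}\quad w\in\Omega_i,\tag{7}$$
where $C_1$ is an absolute constant.

In these coordinates, $\mu$ has density proportional to $e^{-F(\alpha(\theta),\theta)}$, where $F(\alpha,\theta)=\alpha^2/Q+\frac d2\log Q$. For $0\le\alpha\le\sqrt{d/10}$ and $\|\theta\|\le1/2$,
$$F_{\alpha\alpha}\ge1.6,\qquad\|F_{\alpha\theta}\|^2\le4\alpha^2\le0.4d,\qquad F_{\theta\theta}\succeq(0.48d-2\alpha^2)I\succeq0.28d\,I.$$
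Since $1.6\cdot0.28>0.4$, the function $F$ is jointly convex there. It is also nondecreasing in $\alpha$. Hence $\tilde\mu=\mu(\cdot\mid\Omega_i)$ is log-concave in $\theta$ whenever it is defined.

*Step 2: the posterior allows example $i$ a margin of $\sigma$.* Draw $d^{C_2}$ further independent samples $w_l$ from $\mu$, where $C_2$ is a large integer constant. Each pair $(w_l,T^-)$ has the law of $(w,T^-)$. So all the $w_l$ satisfy (7), except with negligible probability.

Each $w_l$ is also a randomized estimator, based on $T^-$, of each other $w_{l'}$. By Fact A.4,
$$\Pr\big[\|w_l-w_{l'}\|\le c_1\sigma\big]\le2(2ec_1)^{d-1}e^{2d}+\text{negligible}.$$
This is negligible for a small absolute constant $c_1$. Thus, except with negligible probability, the projections of the $w_l$ onto $w^\perp$ have norms at most $2C_1\sigma$ and pairwise distances at least $c_1\sigma/2$. Neither $c_1$ nor $C_1$ depends on $C_2$.

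Given $w$, the vector $z_i$ is independent of these projections. Sudakov's inequality and Gaussian concentration show that, except with probability $d^{-10}$,
$$\max_l\langle w_l,z_i\rangle\ge c\,c_1\sigma\sqrt{C_2\log d}-2C_1\sigma\sqrt{20\log d}.$$
Since $s\le\sigma$, we also have $t_i\ge-\sigma\sqrt{20\log d}$ except with probability $d^{-10}$. Note that $\langle w_l,u_i\rangle=t_i\langle w_l,w\rangle+\langle w_l,z_i\rangle$ with $\langle w_l,w\rangle\in[0,1]$. For $C_2$ large enough, it follows that with probability at least $1-3d^{-10}$ some $w_l$ lies in
$$\Omega_i^+=\{v\in\Omega_i:\langle v,u_i\rangle\ge\sigma\}.$$

Let $E_i$ be the event that $\mu(\Omega_i^+)\ge d^{-C_2-10}$. It is determined by $T$. Given any $T$ for which $E_i$ fails, some $w_l$ lies in $\Omega_i^+$ with probability at most $d^{-10}$. Hence $\Pr[E_i]\ge1-4d^{-10}$.

*Step 3: given $T$, example $i$ is unlikely to be poisoned.* Fix $T$ satisfying $E_i$, and let $\ell=\langle o+\theta,u_i\rangle$. By Step 1, the function $\Lambda(\tau)=-\log\tilde\mu(\ell\ge\tau)$ is convex. It is nonnegative, and $\Lambda(\sigma)\le\beta\sigma$, where $\beta=(C_2+10)\sigma^{-1}\log d$. Convexity gives $\Lambda(0)-\Lambda(-\tau)\le\beta\tau$ for $\tau>0$. Equivalently,
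$$\tilde\mu(-\tau\le\ell<0)\le(e^{\beta\tau}-1)\,\tilde\mu(\ell\ge0).$$

The posterior given $T$ is $\mu$ reweighted by $q(\langle v,u_i\rangle)$. On $\Omega_i$, this weight equals $1$ when $\ell\ge0$, and is at most $e^{-\ell^2/(4s^2)}$ when $\ell<0$. Therefore
$$\Pr[i\in B,\ w\in\Omega_i\mid T]\le\int_0^\infty\beta e^{\beta\tau-\tau^2/(4s^2)}\,d\tau\le C\beta s\le\frac{Cns\log d}d.\tag{8}$$
Here we used that $\beta s\le(C_2+10)/4$ is bounded.

*Step 4: summing over $i$.* We have $\langle a,z_i\rangle^2\le2\langle a,u_i\rangle^2+2t_i^2$ and $\mathbb E\sum_{i\in B}t_i^2\le ns$. So it suffices to bound $\mathbb E\sum_{i\in B}\langle a,u_i\rangle^2$.

By Cauchy–Schwarz, the indices for which $E_i$ fails or $w\notin\Omega_i$ contribute at most $n\,(5d^{-10}\,\mathbb E\|u_1\|^4)^{1/2}\le C$. For the other indices, take $\lambda=C\sqrt{\log n}$ as in Fact A.5 and use
$$\langle a,u_i\rangle^2\le2\lambda^2+2(|\langle a,u_i\rangle|-\lambda)_+^2.$$
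The first term contributes at most $2\lambda^2ns\le Cns\log d$. The second term is determined by $T$. By (8) and Fact A.5, it contributes at most $(Cns\log d/d)\cdot Cd$. ∎

*Proof of Theorem 3.8.* Let $n=m+b$ and $s=b/(4n)$. Write the signed test example as $u=tw+z$. The *aligned attack* is as follows.

1. Draw $N\sim\mathrm{Bin}(n,s/(1+s))$. Do nothing unless $1\le N\le b$.
2. For $i=1,\dots,N$, independently draw $t_i\sim-s|g|$ and a standard Gaussian $z_i'$ in $w^\perp$. Put
$$\lambda_i=\frac{|t_i|}{(\sum_jt_j^2)^{1/2}},\qquad z_i=z_i'-\lambda_i\Big(z+\sum_j\lambda_jz_j'\Big).$$
3. Add the $N$ signed examples $t_iw+z_i$ and $b-N$ fresh clean examples, and shuffle.

The *decoy attack* is the same, with an independent copy of $z$. The attack of the theorem is aligned with probability $1/4$ and is a decoy otherwise.

For the analysis, consider the ideal experiment in which $T$ always has $N$ poisoned and $n-N$ clean examples. It differs from the actual experiment with probability at most $2e^{-cb}$.

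Since $\sum_i\lambda_i^2=1$, the $z_i$ are independent standard Gaussians in $w^\perp$. So under either attack, $(w,T)$ follows the $(n,s)$-softened model and is independent of $t$. Under the aligned attack with $N\ge1$, we also have $\sum_i\lambda_iz_i=-z$. The learner's output $a$ then satisfies
$$\langle a,u\rangle=t\langle a,w\rangle-\frac{\langle a,Z\rangle}{\kappa\|t_B\|}.\tag{9}$$

For large $A$, the hypotheses of Lemma 3.9 hold, and $n/s=4n^2/b\le16d^2/(A\log d)$. Apply (5) and Lemma 3.9 for each value of the seed to get
$$\mathbb E\big(\langle a,Z\rangle-(d-1)\langle a,w\rangle\big)^2\le d+16C_0d^2/A.$$
A direct computation gives $\mathbb E(\kappa\|t_B\|t)^2\le n/s\le16d^2/A$. So for $A$ large enough, with probability at least $0.99$,
$$1\le N\le b,\qquad\langle a,Z\rangle\ge(d-1)\big(\langle a,w\rangle-\tfrac14\big),\qquad\kappa\|t_B\|\,t<\tfrac{d-1}4.$$
If in addition $\langle a,w\rangle\ge1/2$, then (9) is negative and the learner errs.

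Let $p=\Pr[\langle a,w\rangle\ge1/2]$ in the ideal experiment. The aligned attack succeeds with probability at least $p-0.01$. Under the decoy attack, the test example is independent of $a$ given $w$, and a vector with $\langle a,w\rangle<1/2$ has error at least $1/3$. So the decoy succeeds with probability at least $(1-p)/3-0.01$. The mixture succeeds with probability at least $1/4-0.01>1/5$.

For $\mathrm{Rep}_b$, take $n=m$ and let the poisoned examples replace $N$ random examples. The analysis is unchanged.

For the last assertion, Theorem 3.2 applies if $m\le Ad$ or $b\ge m/\sqrt d$. Otherwise $m>Ad$ and $A(m/d)^2\log d\le b<m/\sqrt d$. These inequalities force $b<d/(A\log d)$ and $d\ge A$, so the first assertion applies. ∎

## A Useful facts

**Fact A.1 (Standard tools; see [V18, BGL14, C65]).**

1. *Poincaré and concentration.* If $f$ is $\lambda$-Lipschitz, then $\operatorname{Var}f(G)\le\lambda^2$ and $\Pr[f(G)\le\mathbb Ef(G)-\tau\lambda]\le e^{-\tau^2/2}$.
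2. *Gaussian maxima.* For $M$ vectors $v_l$ of norm at most $\delta$, we have $\mathbb E\max_l|\langle v_l,G\rangle|\le\delta\sqrt{2\log(2M)}$. For $M$ vectors at pairwise distances at least $\delta$, we have $\mathbb E\max_l\langle v_l,G\rangle\ge c\delta\sqrt{\log M}$ (Sudakov).
3. *Uniform convergence.* For $k\ge d$, a sample of size at least $Ck$ estimates the masses of all affine halfspaces within $1/20$, except with probability $e^{-k}$.
4. *Cells and caps.* Any $n\ge d$ hyperplanes through the origin cut the sphere into at most $2(2en/d)^{d-1}$ cells. A cap of Euclidean radius $\delta\le1$ has normalized measure at most $\delta^{d-1}$.
5. *Prékopa's theorem.* Under a log-concave measure, every affine functional has a log-concave tail function.

**Fact A.2.** If $\Phi\ge0$ is $\lambda$-Lipschitz, then $\Pr[|\langle w,G\rangle|\le\Phi(G)]\le2(\mathbb E\Phi(G)+\lambda)$.

*Proof.* We may assume $\lambda\le1/2$. Write $G=gw+z$ with $z\perp w$. The event implies $|g|\le2\Phi(z)$. This has probability at most $2\,\mathbb E\Phi(z)\le2(\mathbb E\Phi(G)+\lambda)$. ∎

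**Fact A.3.** Let $R$ be a nonempty set of unit vectors, and let $p=\Pr_{D_w}[\exists v\in R:\langle v,u\rangle<0]$. Then $\sup_{v\in R}\|v-w\|\le\pi p$, and
$$p\ge c\min\Big\{1,\ \mathbb E\sup_{v\in R}|\langle v-w,G\rangle|\Big\}.$$

*Proof.* The first claim holds because each $v\in R$ has error at most $p$.

Let $M(z)=\sup_{v\in R}|\langle v,z\rangle|$ for $z\in w^\perp$. If $M(z)>t$, then some $v\in R$ has negative inner product with one of $tw\pm z$. So $p\ge\frac12\Pr[M(z)>t]$. The Lipschitz constant of $M$ is at most $\sqrt{\pi/2}\,\mathbb EM$, so the Poincaré inequality gives $\mathbb EM^2\le3(\mathbb EM)^2$. By the Paley–Zygmund inequality, $\Pr[M\ge\mathbb EM/2]\ge1/12$. Since $t$ is independent of $z$, we get $p\ge c\min\{1,\mathbb EM\}$. Finally, the expected supremum in the statement is at most $\mathbb EM+\pi p$. ∎

**Fact A.4.** Let $w$ be uniform. Given $w$, let $u_1,\dots,u_n$ be independent with densities at most $2\gamma$, where $n\ge d$. Let $a$ be a unit vector computed from the $u_i$ and independent randomness. Then, for $\delta\le1$,
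$$\Pr\big[\|a-w\|\le\delta\text{ and at most }k\text{ of the }\langle w,u_i\rangle\text{ are negative}\big]\le2(2en\delta/d)^{d-1}(n+1)^k.$$

*Proof.* At the cost of a factor $2^n$, we may take the $u_i$ to be standard Gaussians independent of $w$. The event requires that some cell of the arrangement $\{u_i^\perp\}$ have at most $k$ negative signs. Changing the signs of the $u_i$ preserves both their law and the arrangement. So such a cell exists with probability at most $2^{-n}\cdot2(2en/d)^{d-1}(n+1)^k$. Given the $u_i$ and $a$, we have $\|a-w\|\le\delta$ with probability at most $\delta^{d-1}$. ∎

**Fact A.5.** Let $u_1,\dots,u_n$ be independent with densities at most $2\gamma$, where $n\ge2$. For $\lambda=C\sqrt{\log n}$ with $C$ large enough,
$$\mathbb E\sup_{\|a\|\le1}\sum_i(|\langle a,u_i\rangle|-\lambda)_+^2\le16(d\log5+1).$$

*Proof.* Let $\mathcal N$ be a $1/2$-net of the sphere with at most $5^d$ points. The unit ball lies in the convex hull of $2\mathcal N$, and the sum is convex in $a$. So it suffices to maximize over $a\in2\mathcal N$. For such $a$,
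$$\mathbb E\exp\big((|\langle a,u_i\rangle|-\lambda)_+^2/16\big)\le1+2\,\mathbb E\big[e^{g^2/4}\mathbf 1\{|g|>\lambda/2\}\big]\le1+1/n.$$
By independence and Jensen's inequality, the expected maximum is at most $16\log(e\cdot5^d)$. ∎
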